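# Conditions and Rates for the Global Convergence of Discrete-Time Distributed Population Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed population dynamics allocate a resource over a network while keeping every iterate feasible. Martinez-Piazuelo, Diaz-Garcia, Quijano, and Giraldo stated that, for a small fixed step size and a well-connected graph, the discrete-time dynamics reach a global Nash equilibrium of any game with a smooth concave potential. We show that this statement is false, and we replace it with a quantitative theorem. We keep the step size, weaken the graph condition, and allow links that recur within a bounded period. If the smooth potential is M-concave (for instance, separable and concave), then the Smith dynamics converge from every state to a single global Nash equilibrium. The optimality gap is $o(1/k)$. It is $O(1/k^2)$ under strong concavity, and geometric if strict complementarity also holds. Convergence to the equilibrium set from interior states extends to all imitation exponents below that of the replicator protocol. On complete graphs it extends to all exponents and all smooth concave potentials. The graph condition is necessary for strictly concave games without ties, M-concavity cannot be relaxed among negative definite quadratics, and the replicator dynamics fail for some separable game on every connected non-complete graph.

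**Keywords—** Distributed optimization; Population games; Discrete-time systems; M-concavity; Convergence rates.

## 1 Introduction

Population dynamics describe how a mass of agents moves among strategies in response to payoffs [13]. When agents can move only along the links of a graph, the dynamics become distributed algorithms for resource allocation [1]. Their appeal is that the budget and non-negativity constraints hold at all times. However, non-negativity also creates a difficulty that is absent from the classical Laplacian-gradient method [14]: a node that runs out of mass may stop relaying the resource.

Most of the available theory is in continuous time. The stability results in [1] concern interior equilibria, and the authors in [9] give sufficient conditions for stability under capacity and migration constraints. The authors in [6] obtain global convergence for separable, strictly concave potentials on graphs that they call quasi-concave hills. The authors in [4] obtain it for imitation dynamics with unrestricted switching, when the equilibria are isolated and fully supported. In discrete time, the closest result is [8, Theorem 2]. It asserts convergence from every interior state, without a rate, for smooth concave potentials and pairwise comparison protocols that are positive on the interior. Its graph condition asks that every equilibrium support be connected and adjacent to all other nodes. As we show below, that assertion fails for both the Smith and the replicator dynamics, so any valid version must add hypotheses.

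This paper makes four contributions, all for smooth concave potentials and the step size of [8]. First, we prove that the fitness vector converges under every pairwise comparison protocol and every sequence of undirected graphs. Second, we prove global convergence under a weaker graph condition and with recurring links, provided that the potential is M-concave and the imitation exponent is below one. Neither proviso is needed on complete graphs. Third, for the Smith dynamics in this setting we obtain rates with optimal exponents, and convergence to a single equilibrium when the potential is M-concave. The rates extend to the convergent trajectories of imitative protocols under the graph condition of [8]. Fourth, we establish converses for the hypotheses on the graph (for strictly concave games without ties), on the potential (for quadratics), and on the exponent.

Section 2 describes the model, and Section 3 states the results. Section 4 gives the counterexamples and lower bounds, and Section 5 concludes. The main proofs are in the appendices.

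## 2 Distributed Population Dynamics: From Fixed to Time-Varying Graphs

Let $\mathcal V=\{1,\dots,n\}$ be the set of strategies, with $n\ge2$, and let $m>0$. For $T\subseteq\mathcal V$, write $x(T)=\sum_{i\in T}x_i$ and let $\mathbf 1_T$ be the indicator vector of $T$, with $\mathbf 1_i=\mathbf 1_{\{i\}}$. The state space is
$$\Delta=\{\mathbf x\in\mathbb R^n_{\ge0}:x(\mathcal V)=m\}.$$
We let $\operatorname{int}(\Delta)=\Delta\cap\mathbb R^n_{>0}$, $\operatorname{supp}(\mathbf x)=\{i:x_i>0\}$, and $|\cdot|_+=\max(\cdot,0)$.

**Standing Assumption 1:** The fitness vector is $\mathbf f=\nabla p$, where $p$ is concave and continuously differentiable on $\mathbb R^n_{\ge0}$. Moreover, $\mathbf f$ is $L$-Lipschitz on $\Delta$ for the Euclidean norm.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph, and let $\mathcal N_i$ consist of $i$ and its neighbors. The links need not be active simultaneously.

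**Standing Assumption 2:** The weights satisfy $w_{ij}[k]=w_{ji}[k]\ge0$ and vanish outside $\mathcal E$. There are $w_0>0$ and an integer $B\ge1$ such that each link has weight at least $w_0$ at least once in any $B$ consecutive steps.

A protocol is a family of numbers $\phi(i,j)\ge0$, which may depend on the state and on time and need not be continuous. The dynamics are
$$x_i[k+1]=x_i[k]+\sum_j\big(q_{ji}[k]-q_{ij}[k]\big),\qquad q_{ij}[k]=\epsilon\,w_{ij}[k]\,x_i[k]\,\phi(i,j)\,|f_j-f_i|_+,\tag{1}$$
with $\mathbf f$ evaluated at $\mathbf x[k]$. Set $\theta(i,j)=\theta(j,i)=x_i\phi(i,j)$ if $f_i<f_j$, and $\theta(i,j)=0$ if $f_i=f_j$. Then (1) reads $\mathbf x[k+1]=\mathbf x[k]+\epsilon\mathbf L\mathbf f$, where $\mathbf L$ is the Laplacian with weights $w_{ij}[k]\theta(i,j)$. For constant weights these are the dynamics of [8].

**Standing Assumption 3:** There are $\bar\delta,\bar\ell\in\mathbb R_{>0}$ such that, for all $i$, $k$, and $\mathbf x\in\Delta$,
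$$\sum_jw_{ij}[k]\phi(i,j)|f_j-f_i|_+\le\bar\delta,\qquad\sum_jw_{ij}[k]\theta(i,j)\le\bar\ell,\qquad0<\epsilon<\min\Big\{\frac1{\bar\delta},\frac1{\bar\ell L}\Big\}.$$

For interior initial states the bounds are needed only on $\operatorname{int}(\Delta)$. Hence every step size allowed in [8, Theorem 2] is allowed here.

**Definition 1:** A protocol has *imitation exponent* $\beta\ge0$ if there is $\phi_0>0$ such that $\phi(i,j)\ge\phi_0x_j^\beta$ always holds, with $0^0=1$.

The Smith protocol $\phi(i,j)=1$ has exponent $0$, and the replicator protocol $\phi(i,j)=x_j$ has exponent $1$. For a distributed implementation, $f_i$ should be available at node $i$. Our proofs do not use this.

## 3 Analysis of the Discrete-Time Dynamics

### 3.1 Equilibrium Points Analysis

The sets of global and local Nash equilibria are
$$\mathrm{GNE}=\{\mathbf x\in\Delta:x_i>0\Rightarrow f_i=\max_{j\in\mathcal V}f_j\},\qquad\mathrm{LNE}=\{\mathbf x\in\Delta:x_i>0\Rightarrow f_i=\max_{j\in\mathcal N_i}f_j\}.$$
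By concavity, GNE is the set of maximizers of $p$ over $\Delta$. We define the optimality gap $g(\mathbf x)=\max_\Delta p-p(\mathbf x)$ and write $g_k=g(\mathbf x[k])$. By compactness, $g_k\to0$ if and only if $\mathbf x[k]$ approaches GNE. We use two graph conditions.

**Assumption 1 ([8]):** For every $\mathbf x^*\in\mathrm{GNE}$, the set $\operatorname{supp}(\mathbf x^*)$ induces a connected subgraph and meets every $\mathcal N_i$.

**Assumption 2:** For every $\mathbf x^*\in\mathrm{GNE}$, the set $\operatorname{supp}(\mathbf x^*)$ induces a connected subgraph. Moreover, whenever it does not meet $\mathcal N_i$, some $j\in\mathcal N_i$ satisfies $f_j(\mathbf x^*)>f_i(\mathbf x^*)$.

Assumption 2 is strictly weaker, since it allows unused strategies to be far from the support. For example, on the path $1,\dots,n$ with $n\ge3$, $m=1$, and $f_i=-2i-x_i$, the equilibrium is $\mathbf 1_1$ and only Assumption 2 holds.

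**Definition 2 ([10, 11]):** The potential $p$ is *M-concave* if, for all $\mathbf x,\mathbf y\in\Delta$ and every $i$ with $x_i>y_i$, there is $j$ with $x_j<y_j$ such that, for all sufficiently small $\alpha>0$,
$$p\big(\mathbf x-\alpha(\mathbf 1_i-\mathbf 1_j)\big)+p\big(\mathbf y+\alpha(\mathbf 1_i-\mathbf 1_j)\big)\ge p(\mathbf x)+p(\mathbf y).\tag{2}$$

This is a form of the gross substitutes property. It holds for every separable concave potential, and thus in all three applications of [8]. It also holds for sums of concave functions of $x(T)$ over a laminar family of sets $T$. A further example is $\mathbf b^\top\mathbf x-\frac12\mathbf x^\top\mathbf H\mathbf x$, when $\mathbf H\succ0$ and $\mathbf H^{-1}$ is diagonally dominant with non-positive off-diagonal entries [10, 12].

**Lemma 1:** If $p$ is M-concave and Assumption 2 holds, then $\mathrm{LNE}=\mathrm{GNE}$.

*Proof:* See Appendix A.1. ■

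**Remark 1:** The closest earlier result is [6, Part II, Theorem 3.6]. It treats separable, strictly concave potentials and requires any two nodes to be joined by a path along which $f_i(0)$ is quasi-concave. Without ties (in the sense of Corollary 1), that requirement implies Assumption 2. Lemma 1 needs neither separability nor strict concavity, and it imposes no ordering inside the support.

### 3.2 Invariant Set Analysis

Let $\kappa=1-\epsilon\bar\delta\in(0,1)$, and define the non-negative quantities
$$D_k=\sum_{i,j}q_{ij}[k](f_j-f_i),\qquad E_k=D_k+\dots+D_{k+B-1}.$$

**Lemma 2:** The sets $\Delta$ and $\operatorname{int}(\Delta)$ are invariant, $x_i[k+1]\ge\kappa x_i[k]+\sum_jq_{ji}[k]$, and
$$\|\mathbf x[k+1]-\mathbf x[k]\|_2^2\le2\epsilon\bar\ell D_k,\qquad g_k-g_{k+1}\ge(1-\epsilon\bar\ell L)D_k.\tag{3}$$
In particular, the sublevel sets of $g$ are invariant and $\sum_kD_k<\infty$. If the protocol has exponent $\beta$, then there is $C$ such that, at every time $k$,
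$$x_i\,x_j^\beta\,|f_j-f_i|_+^2\le CE_k,\qquad\forall(i,j)\in\mathcal E.\tag{4}$$

*Proof:* See Appendix A.2. ■

The invariance and ascent estimates are essentially those of [8]. They do not imply convergence to an equilibrium, but they do lead to the following general fact.

**Theorem 1:** For every protocol and every $\mathbf x[0]\in\Delta$, the fitness vector $\mathbf f(\mathbf x[k])$ converges. If $p$ is strictly concave, then $\mathbf x[k]$ converges. Both statements hold without the recurrence of links in Standing Assumption 2.

*Proof:* See Appendix A.3. ■

### 3.3 Convergence Analysis

To handle games with a continuum of equilibria, we bound the gap in terms of the residual
$$s(\mathbf x)=\Big(\sum_ix_i\big(\max_jf_j(\mathbf x)-f_i(\mathbf x)\big)^2\Big)^{1/2}.$$

**Lemma 3:** If $p$ is M-concave, then there is a non-decreasing function $R\ge0$ such that $g(\mathbf x)\le R(s(\mathbf x))$ on $\Delta$ and
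$$\sum_{\sigma\in2^{\mathbb Z}}\frac{R(\sigma)}\sigma\le n\,2^{n+3}\lceil\log_2(4n)\rceil\sqrt m.$$

*Proof:* See Appendix A.4. ■

Lemma 3 is an inequality of Kurdyka–Łojasiewicz type, with weights that vanish on the boundary of $\Delta$. The classical inequality can fail for smooth convex functions [3]. We now state our main result.

**Theorem 2:** Consider (1) under Standing Assumptions 1–3. Let Assumption 2 hold, and let the protocol have imitation exponent $\beta$. Let $\mathbf x[0]\in\Delta$, with $\mathbf x[0]\in\operatorname{int}(\Delta)$ if $\beta>0$.

**(a) Global convergence.** We have $g_k\to0$ in each of the following cases:

- $\beta<1$ and $p$ is M-concave, or more generally $\beta<1$ and $\mathrm{LNE}=\mathrm{GNE}$;
- $\mathcal G$ is complete.

**(b) Rates.** Suppose that $\beta=0$ or that Assumption 1 holds. Then $g_k\to0$ whenever $g_0$ is sufficiently small. Moreover, every trajectory with $g_k\to0$ satisfies:

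- $g_k=o(1/k)$;
- $g_k=O(1/k^2)$, if $p$ is strongly concave on $\Delta$;
- $g_k=O(\varrho^k)$ for some $\varrho<1$, if in addition the equilibrium $\mathbf x^*$ is strictly complementary, i.e., $f_i(\mathbf x^*)<\max_jf_j(\mathbf x^*)$ whenever $x_i^*=0$.

**(c) Convergence to a single equilibrium.** If $\beta=0$ and $p$ is M-concave, then
$$\sum_k\|\mathbf x[k+1]-\mathbf x[k]\|_2<\infty,\qquad\sum_ks(\mathbf x[k])<\infty,\qquad\sum_kg_k<\infty,$$
and $\mathbf x[k]$ converges to a point of GNE.

*Proof:* See Appendix A.5. ■

**Corollary 1:** Let $p$ be strictly concave with maximizer $\mathbf x^*$ over $\Delta$. Suppose that there are no ties, i.e., every link whose ends have equal fitness at $\mathbf x^*$ lies within $\operatorname{supp}(\mathbf x^*)$. If Assumption 2 fails, then under any protocol there are interior initial states, arbitrarily close to $\mathbf x^*$, from which (1) does not converge to $\mathbf x^*$. Consequently, if $p$ is also M-concave and $\beta<1$, then (1) converges to $\mathbf x^*$ from every interior state if and only if Assumption 2 holds.

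*Proof:* See Appendix A.6. ■

**Remark 2:** Time-varying graphs were left for future work in [8, Remark 10]. In Theorem 2 the active graph may be disconnected at every step. If $p$ is strictly concave, $\beta=0$, and $\mathrm{LNE}=\mathrm{GNE}$, then convergence requires only that $\sum_kw_{ij}[k]=\infty$ on each link. Indeed, $\mathbf x[k]$ converges by Theorem 1. A limit outside LNE would give $D_k\ge c\,w_{ij}[k]$ for some link, some $c>0$, and all large $k$, which contradicts $\sum_kD_k<\infty$.

## 4 Illustrative Examples

In this section the weights are constant, and $m=1$ in the explicit examples.

### 4.1 A Potential That Is Not M-Concave

Consider the path $1,2,3$ and $p(\mathbf x)=-\frac12(\mathbf x-\mathbf x^*)^\top\mathbf H(\mathbf x-\mathbf x^*)$, with
$$\mathbf x^*=\Big(\frac12,\frac1{10},\frac25\Big),\qquad\mathbf H=\begin{bmatrix}1&0&0\\0&5&2\\0&2&1\end{bmatrix}\succ0.$$
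Each $f_i$ depends only on $\mathcal N_i$, and the unique equilibrium $\mathbf x^*$ is interior. Hence the Smith dynamics satisfy all the hypotheses of [8, Theorem 2].

However, $f_3-f_2=3x_2+x_3-7/10$. If $x_3[0]>7/10$, then node 3 never loses mass, although $x_3^*=2/5$. Thus [8, Theorem 2] fails for every admissible step size. The state $(0,0,1)$ is a local but not a global equilibrium, so [8, Lemma 3], which identifies the two sets under Assumption 1, fails as well.

The same obstruction arises for every negative definite quadratic outside our class. The next statement is modeled on the maximal domain theorem for gross substitutes [5]. It imposes no locality on the fitness functions.

**Proposition 1:** Let $\mathbf H\succ0$, and suppose that $-\frac12\mathbf x^\top\mathbf H\mathbf x$ is not M-concave. Then there are a vector $\mathbf b$ and a star graph such that the game with potential $\mathbf b^\top\mathbf x-\frac12\mathbf x^\top\mathbf H\mathbf x$ satisfies Assumption 1, while every protocol fails to approach GNE from a non-empty open subset of $\operatorname{int}(\Delta)$.

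*Proof:* See Appendix A.7. ■

### 4.2 The Replicator Dynamics on Non-Complete Graphs

Let $\mathcal G$ be any connected non-complete graph, with link weights in $[w_0,w_1]$. Label the nodes so that $\mathcal N_1\ne\mathcal V$, and let $Z=\mathcal N_1\setminus\{1\}$. Take $\phi(i,j)=x_j$ and
$$f_1=\frac1n-x_1,\qquad f_i=\eta\Big(\frac1n-x_i\Big)\quad(i\ne1),\qquad\eta=\frac{w_0}{32n^2w_1}.$$
The potential is separable and strongly concave, and its maximizer is the uniform state. Assumption 1 holds, and $\mathrm{LNE}=\mathrm{GNE}$ by Lemma 1. Since $\mathcal N_1\ne\mathcal V$, the set
$$\Omega=\Big\{\mathbf x\in\Delta:x_1\ge\frac1{4n},\ x_1+2x(Z)\le\frac1{2n}\Big\}$$
contains a non-empty open subset of $\operatorname{int}(\Delta)$.

On $\Omega$ we have $f_1-f_i\ge1/(4n)$ for all $i\ne1$. Hence node 1 loses nothing, and it receives from $Z$ an amount $Q\ge\epsilon w_0x(Z)/(16n^2)$. Since $|f_i-f_j|\le\eta$ for $i,j\ne1$, the set $Z$ receives at most $\epsilon w_1\eta\,x(Z)\le Q/2$ from the other nodes. Therefore $x_1+2x(Z)$ does not increase, and $\Omega$ is invariant.

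Since $x_1\le1/(2n)$ on $\Omega$, these trajectories stay away from the equilibrium. Thus $\beta<1$ cannot be relaxed to $\beta\le1$ on any connected non-complete graph. This is a second counterexample to [8, Theorem 2], whose proof does not exclude limits on the boundary of $\Delta$.

### 4.3 Optimality of the Rate Exponents

Let $n=2$, $w_{12}=1$, and $p(\mathbf x)=-x_1^a/a$ with $a\ge2$. The Smith dynamics are $x_1[k+1]=x_1[k]-\epsilon x_1[k]^a$. From an interior state, the increments of $x_1[k]^{1-a}$ tend to $\epsilon(a-1)$, so
$$g_k=\Theta\big(k^{-a/(a-1)}\big).$$
Since $a$ is arbitrary, $o(1/k)$ cannot be replaced by $O(k^{-1-\eta})$ for any fixed $\eta>0$. For $a=2$ the potential is strongly concave on $\Delta$, and the rate $1/k^2$ is attained.

## 5 Concluding Remarks and Future Work

We have shown that the convergence theorem of [8] needs restrictions on both the potential and the protocol. For M-concave potentials and protocols of exponent zero, its conclusion holds under a weaker graph condition, with time-varying links, and with rates whose exponents are optimal.

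Some questions are not settled here. When equilibria are not unique, we prove convergence to a single point only in the setting of Theorem 2(c). We give no rate when $\beta>0$ and Assumption 1 fails. Finally, our rates are asymptotic, and explicit constants in terms of the graph would be useful for design.

## A Appendices

### A.1 Proof of Lemma 1

Clearly $\mathrm{GNE}\subseteq\mathrm{LNE}$. Let $\mathbf x\in\mathrm{LNE}$, let $\mathbf x^*\in\mathrm{GNE}$ be nearest to $\mathbf x$ in the $\ell_1$-norm, and suppose that $\mathbf x\ne\mathbf x^*$. Write $\mathbf f^*=\mathbf f(\mathbf x^*)$, $\mathbf u=\mathbf f(\mathbf x)-\mathbf f^*$, and $S=\operatorname{supp}(\mathbf x^*)$. The sets $P=\{i:x_i>x_i^*\}$ and $Q=\{i:x_i<x_i^*\}\subseteq S$ are non-empty. Let $t=\min_{i\in P}u_i$.

First, we show that $u_j\ge t$ for all $j$. For $j\in Q$, (2) gives $i\in P$ such that, for small $\alpha>0$,
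$$p\big(\mathbf x^*-\alpha(\mathbf 1_j-\mathbf 1_i)\big)+p\big(\mathbf x+\alpha(\mathbf 1_j-\mathbf 1_i)\big)\ge p(\mathbf x^*)+p(\mathbf x).\tag{5}$$
Differentiating at $\alpha=0$ gives $u_j\ge u_i\ge t$. For $j\notin P\cup Q$, apply this argument with $\mathbf x^*+\delta(\mathbf 1_j-\mathbf 1_l)$ in place of $\mathbf x^*$, where $l\in Q$. For small $\delta>0$ the set $P$ is unchanged, and letting $\delta\to0$ gives $u_j\ge t$.

Second, let $M=\{i:x_i>0,\ u_i=t\}$, which is non-empty. For $i\in M$ and $j\in\mathcal N_i$,
$$f_j^*+t\le f_j(\mathbf x)\le f_i(\mathbf x)=f_i^*+t.$$
Thus $i$ has no fitter neighbor at $\mathbf x^*$, and Assumption 2 gives $\mathcal N_i\cap S\ne\emptyset$. For $j\in\mathcal N_i\cap S$ the value $f_j^*$ is maximal, so equality holds throughout. Hence $f_i^*$ is maximal and $u_j=t$.

Third, no $j\in Q$ has $u_j=t$. Otherwise the index $i$ in (5) belongs to $M$, so $f_i^*=f_j^*$ and $f_i(\mathbf x)=f_j(\mathbf x)$. Concavity then gives $p(\mathbf x+\alpha(\mathbf 1_j-\mathbf 1_i))\le p(\mathbf x)$. By (5), $\mathbf x^*-\alpha(\mathbf 1_j-\mathbf 1_i)$ is a maximizer nearer to $\mathbf x$, which is a contradiction.

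By the last two steps, if $i\in M$ and $j\in\mathcal N_i\cap S$, then $u_j=t$ and $x_j\ge x_j^*>0$, so $j\in M$. Hence $M$ meets $S$, and $S\subseteq M$ because $S$ is connected. The third step now gives $Q=\emptyset$, which is a contradiction. ■

### A.2 Proof of Lemma 2

The dynamics conserve mass, and $\sum_jq_{ij}[k]\le\epsilon\bar\delta x_i[k]$. This gives the lower bound on $x_i[k+1]$ and the invariance of $\Delta$ and $\operatorname{int}(\Delta)$.

Next, $D_k=\epsilon\mathbf f^\top\mathbf L\mathbf f$, and $0\preceq\mathbf L\preceq2\bar\ell\mathbf I$ by Gershgorin's theorem. Hence $\|\epsilon\mathbf L\mathbf f\|_2^2\le2\epsilon\bar\ell D_k$. Smoothness gives $g_k-g_{k+1}\ge D_k-\frac L2\|\epsilon\mathbf L\mathbf f\|_2^2$, and (3) follows. Recurrence of the links has not been used so far.

For (4), choose $l\in\{k,\dots,k+B-1\}$ with $w_{ij}[l]\ge w_0$. Since $\mathbf x[l]\ge\kappa^B\mathbf x[k]$ componentwise,
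$$x_i[k]\,x_j[k]^\beta\,\big|f_j(\mathbf x[l])-f_i(\mathbf x[l])\big|_+^2\le\frac{D_l}{\epsilon w_0\phi_0\kappa^{B(1+\beta)}}.$$
By (3) and the Cauchy–Schwarz inequality, $\|\mathbf f(\mathbf x[l])-\mathbf f(\mathbf x[k])\|_2^2\le2\epsilon\bar\ell L^2BE_k$. These two bounds and $x_ix_j^\beta\le m^{1+\beta}$ give (4). ■

### A.3 Proof of Theorem 1

We use a Bregman distance to a limit point, as in the analysis of random projections [2]. Let $\bar{\mathbf x}$ be a limit point of $\mathbf x[k]$, let $\bar{\mathbf f}=\mathbf f(\bar{\mathbf x})$, and set
$$V(\mathbf x)=p(\bar{\mathbf x})+\bar{\mathbf f}^\top(\mathbf x-\bar{\mathbf x})-p(\mathbf x)\ge0.$$

If $V(\mathbf x)=0$, then $\mathbf f(\mathbf x)=\bar{\mathbf f}$ (cf. [7]). Indeed, $\mathbf x$ minimizes $V$ over $\mathbb R^n_{\ge0}$, so $\mathbf f(\mathbf x)\le\bar{\mathbf f}$ componentwise. Moreover, $p$ is affine between $\mathbf x$ and $\bar{\mathbf x}$, so $p(\bar{\mathbf x})=p(\mathbf x)+\mathbf f(\mathbf x)^\top(\bar{\mathbf x}-\mathbf x)$. Exchanging the two points gives $\bar{\mathbf f}\le\mathbf f(\mathbf x)$.

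Fix $\eta>0$ such that every non-zero $|\bar f_i-\bar f_j|$ is at least $4\eta$. By compactness, there is $v>0$ such that $\mathbf x\in\Delta$ and $V(\mathbf x)\le v$ imply $\|\mathbf f(\mathbf x)-\bar{\mathbf f}\|_\infty\le\eta$. At such a state, $f_j>f_i$ implies $\bar f_j-\bar f_i\le2(f_j-f_i)$. Since $p$ does not decrease along (1), $V(\mathbf x[k])\le v$ implies
$$V(\mathbf x[k+1])-V(\mathbf x[k])\le\sum_{i,j}q_{ij}[k](\bar f_j-\bar f_i)\le2D_k.$$

Choose $k_0$ with $V(\mathbf x[k_0])+2\sum_{k\ge k_0}D_k\le v$. By induction, $V(\mathbf x[k])\le v$ for all $k\ge k_0$. As $\eta$ is arbitrarily small, $\mathbf f(\mathbf x[k])\to\bar{\mathbf f}$. If $p$ is strictly concave, then $\mathbf f$ is injective on $\Delta$, so the limit point is unique. ■

### A.4 Proof of Lemma 3

For $\mathbf h\in\mathbb R^n$, let $X(\mathbf h)$ be the set of maximizers of $p(\mathbf y)+\mathbf h^\top\mathbf y$ over $\Delta$. Adding a constant to all entries of $\mathbf h$ does not change this set. Throughout, $T$ is a non-empty proper subset of $\mathcal V$. Step 1 is the usual substitutes property of M-concave functions [10].

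*Step 1. If $\mathbf y\in X(\mathbf h)$ and $t>0$, then some $\mathbf y'\in X(\mathbf h-t\mathbf 1_T)$ satisfies $y'_i\le y_i$ on $T$ and $y'_i\ge y_i$ outside $T$.*

Take $\mathbf y'\in X(\mathbf h-t\mathbf 1_T)$ nearest to $\mathbf y$ in the $\ell_1$-norm, and suppose that one of the inequalities fails. Applying (2) at that index gives $i,j$ with $y'_i>y_i$ and $y'_j<y_j$, where $i\in T$ or $j\notin T$, such that
$$p(\mathbf y+\mathbf v)+p(\mathbf y'-\mathbf v)\ge p(\mathbf y)+p(\mathbf y')$$
for $\mathbf v=\alpha(\mathbf 1_i-\mathbf 1_j)$ and small $\alpha>0$. The sum of the two linear terms changes by $t\,v(T)\ge0$. Hence both new points are maximizers of their respective problems. But $\mathbf y'-\mathbf v$ is nearer to $\mathbf y$, which is a contradiction.

For each $t>0$, fix a point of $X(t\mathbf 1_T)$ and let $\rho_T(t)$ be its mass on $T$. If $t<t'$, $\mathbf y\in X(t\mathbf 1_T)$, and $\mathbf y'\in X(t'\mathbf 1_T)$, then adding the two optimality inequalities gives $y(T)\le y'(T)$. In particular, $\rho_T$ is non-decreasing.

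*Step 2. If $\mathbf y\in X(\mathbf h)$, $0<t<\min_Th_i-\max_{\mathcal V\setminus T}h_i$, and $\max_ih_i-\min_ih_i<t'$, then $\rho_T(t)\le y(T)\le\rho_T(t')$.*

Apply Step 1 to singletons and their complements. When we lower one entry of $\mathbf h$ in $T$, or raise one entry outside $T$, we can choose a new maximizer with no more mass on $T$. Such changes turn $\mathbf h$ into a constant plus $\gamma\mathbf 1_T$ with $\gamma>t$, which gives the lower bound. The opposite changes turn $\mathbf h$ into a constant plus $\gamma'\mathbf 1_T$ with $\gamma'<t'$, which gives the upper bound.

*Step 3. Construction of $R$.* With $\mathbb I$ denoting the indicator of a condition, define
$$R(\sigma)=2n\sum_T\sum_{t\in2^{\mathbb Z}}t\int_{\rho_T(t/2)}^{\rho_T(2nt)}\mathbb I\{t\sqrt z\le\sigma\}\,dz.$$
This function is non-decreasing. The sum of $1/\sigma$ over the dyadic $\sigma\ge t\sqrt z$ is at most $2/(t\sqrt z)$. Integrating and then telescoping in $t$, we obtain
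$$\sum_{\sigma\in2^{\mathbb Z}}\frac{R(\sigma)}\sigma\le8n\sum_T\sum_{t\in2^{\mathbb Z}}\Big(\sqrt{\rho_T(2nt)}-\sqrt{\rho_T(t/2)}\Big)\le8n\,2^n\lceil\log_2(4n)\rceil\sqrt m.$$

*Step 4. The bound on the gap.* Fix $\mathbf x\in\Delta$, and let $h_i=\max_jf_j(\mathbf x)-f_i(\mathbf x)$. Then $\mathbf x\in X(\mathbf h)$, because $\mathbf f(\mathbf x)+\mathbf h$ has equal entries. Using the superlevel sets of $\mathbf h$, write $\mathbf h=\sum_{T\in\mathcal C}\gamma_T\mathbf 1_T$, where $\mathcal C$ is a chain of at most $n-1$ sets and $\gamma_T>0$. Let $\mathbf h^t=\sum_{T\in\mathcal C}\min(\gamma_T,t)\mathbf 1_T$, so that $\mathbf h^t=\mathbf h$ for large $t$.

Let $t$ decrease through $2^{\mathbb Z}$. At stage $t$, pass from $\mathbf h^{2t}$ to $\mathbf h^t$ by lowering, one at a time, the coefficients of the sets with $\gamma_T>t$. Starting from $\mathbf x$, follow these changes with the maximizers given by Step 1. Since $\mathcal C$ is a chain and the total mass is fixed, the mass of each set in $\mathcal C$ never increases.

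Consider the move $\mathbf y\to\mathbf y'$ for a set $T$ at stage $t$. Before and after it, the coefficient of $T$ is at least $t$, and the current vector has entries in $[0,2nt)$. Step 2 gives
$$\rho_T(t/2)\le y'(T)\le y(T)\le\rho_T(2nt).$$
Also $t^2y(T)\le t^2x(T)\le s(\mathbf x)^2$, because $h_i\ge\gamma_T>t$ on $T$. If $\tilde{\mathbf h}$ is the vector before the move, then the optimality of $\mathbf y$ and the signs in Step 1 give
$$p(\mathbf y')-p(\mathbf y)\le\tilde{\mathbf h}^\top(\mathbf y-\mathbf y')\le2nt\,\big(y(T)-y'(T)\big).$$
This is at most the $(T,t)$ term of $R(s(\mathbf x))$, and each pair $(T,t)$ occurs at most once. Finally, points of $X(\mathbf h^t)$ have gap at most $ntm$, which tends to $0$ with $t$. Summing over all moves gives $g(\mathbf x)\le R(s(\mathbf x))$. ■

### A.5 Proof of Theorem 2

**Part (a).** Since $g_k$ is non-increasing, it suffices to find one limit point in GNE.

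Suppose first that $\beta<1$ and $\mathrm{LNE}=\mathrm{GNE}$. By Lemma 1, this includes the M-concave case. For each integer $r\ge1$, split the steps between times $r^2$ and $2r^2$ into $r$ blocks of $r$ consecutive steps. By (3), their total length is at most $r\big(2\epsilon\bar\ell\sum_{k\ge r^2}D_k\big)^{1/2}=o(r)$. Hence the trajectory has length $o(1)$ on some block $I_r$. Along a subsequence of $r$, the states in $I_r$ converge uniformly to a point $\bar{\mathbf x}$.

Suppose that $\bar{\mathbf x}\notin\mathrm{LNE}$. Then some link $(i,j)$ has $\bar x_i>0$ and $f_j(\bar{\mathbf x})>f_i(\bar{\mathbf x})$. For large $r$, any $B$ consecutive steps of $I_r$ include a time $l$ with
$$x_j[l+1]\ge q_{ij}[l]\ge c\,x_j[l]^\beta,$$
where $c>0$ does not depend on $r$. By Lemma 2, there is $c_1\in(0,1]$, also independent of $r$, such that $x_j[k+B]\ge c_1x_j[k]^\beta$ within $I_r$. Iterating $\nu=\lfloor r/B\rfloor$ times, we find a state in $I_r$ with
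$$x_j\ge c_1^{1/(1-\beta)}\big(\kappa^{2r^2}x_j[0]\big)^{\beta^\nu}.$$
The last factor equals $1$ if $\beta=0$. Otherwise it tends to $1$, because $x_j[0]>0$ and $r^2\beta^\nu\to0$. Hence $\bar x_j>0$. This contradicts (4), since $E_k\to0$. Thus $\bar{\mathbf x}\in\mathrm{LNE}=\mathrm{GNE}$.

Now let $\mathcal G$ be complete. Then $\mathrm{LNE}=\mathrm{GNE}$, so we may assume that $\beta\ge1$ and that $\mathbf x[0]$ is interior. Let $\bar{\mathbf f}$ be the limit in Theorem 1, and let $T$ be the set where $\bar{\mathbf f}$ is maximal. For large $k$ no mass leaves $T$, so the mass of $T$ stays bounded away from zero. Every limit point $\bar{\mathbf x}$ therefore has $\bar x_j>0$ for some $j\in T$. By (4), $\bar x_i=0$ for all $i\notin T$, and so $\bar{\mathbf x}\in\mathrm{GNE}$.

**Part (b).** Fix $\mathbf x^*\in\mathrm{GNE}$ with support $S$. Choose an open neighborhood $U$ of $\mathbf x^*$ in $\Delta$ on which $x_j\ge x_j^*/2$ for all $j\in S$, and on which every non-zero difference $f_i(\mathbf x^*)-f_j(\mathbf x^*)$ keeps its sign and at least half its size. Let $\mathbf x=\mathbf x[k]\in U$. Set $\lambda=\max_{j\in\mathcal V}f_j$ if $\beta=0$, and $\lambda=\max_{j\in S}f_j$ otherwise. We write $\lesssim$ for inequalities up to a constant that does not depend on $k$. We claim that
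$$\sum_ix_i\,|\lambda-f_i|_+^2\lesssim E_k.\tag{6}$$

By (4) and the connectivity of $S$, we have $|f_i-f_j|\lesssim\sqrt{E_k}$ for $i,j\in S$. If $\beta=0$, then $\lambda$ is attained at a strategy $l$ whose fitness is maximal at $\mathbf x^*$. By Assumption 2 there is $j\in\mathcal N_l\cap S$, and (4) gives $f_l-f_j\lesssim\sqrt{E_k}$. Thus, for every $\beta$,
$$0\le\lambda-f_j\lesssim\sqrt{E_k},\qquad\forall j\in S.\tag{7}$$

Now consider any $i$. If there is $j\in\mathcal N_i\cap S$, then (4) and (7) give
$$\sqrt{x_i}\,|\lambda-f_i|_+\le\sqrt{x_i}\,|f_j-f_i|_++\sqrt m\,(\lambda-f_j)\lesssim\sqrt{E_k}.$$
Otherwise Assumption 1 fails, so $\beta=0$. By Assumption 2, $i$ has a neighbor $j$ with $f_j-f_i$ bounded below by a positive constant on $U$. Then (4) gives $x_i\lesssim E_k$. As $\mathbf f$ is bounded, (6) follows.

By concavity,
$$g_k\le\sum_i(x_i-x_i^*)(\lambda-f_i).\tag{8}$$
In each term at least one factor is non-negative, so the term is at most $|x_i-x_i^*|^{1/2}\sqrt{x_i}\,|\lambda-f_i|_+$. The Cauchy–Schwarz inequality, (6), and (3) give
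$$g_k^2\lesssim\|\mathbf x[k]-\mathbf x^*\|_1E_k\lesssim\|\mathbf x[k]-\mathbf x^*\|_1\,(g_k-g_{k+B}).\tag{9}$$

Finitely many of the sets $U$ cover GNE, and their union contains an invariant set $\{g\le\eta\}$ with $\eta>0$. A trajectory that starts there satisfies $g_k^2\lesssim E_k\to0$. This proves the first assertion.

For the rates, suppose that $g_k\to0$. We may assume that $g_k>0$ for all $k$. Every subsequence of $\mathbf x[k]$ has a further subsequence that converges to an equilibrium. Hence (9) gives
$$\frac1{g_{k+B}}-\frac1{g_k}\ge\frac{g_k-g_{k+B}}{g_k^2}\to\infty,$$
and so $g_k=o(1/k)$.

If $p$ is strongly concave on $\Delta$, then $\|\mathbf x[k]-\mathbf x^*\|_1\lesssim\sqrt{g_k}$. By (9), $g_k-g_{k+B}\ge c\,g_k^{3/2}$ for some $c>0$ and all large $k$. By the convexity of $z^{-1/2}$, we get $g_{k+B}^{-1/2}-g_k^{-1/2}\ge c/2$, and so $g_k=O(1/k^2)$.

If $\mathbf x^*$ is also strictly complementary, then $\lambda-f_i$ is bounded below by a positive constant on $U$ for $i\notin S$. By (6), these indices contribute $O(E_k)$ to (8). By (7), the other indices contribute $O(\sqrt{g_kE_k})$. Therefore $g_k\lesssim E_k\lesssim g_k-g_{k+B}$ for large $k$, which gives geometric decay.

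**Part (c).** By part (a), the trajectory eventually stays in the finite union of neighborhoods chosen above. Since $\beta=0$, (6) gives $C$ and $k_1$ such that
$$s(\mathbf x[k])\le\sigma_k:=\sqrt{CE_k},\qquad\forall k\ge k_1.$$
By (3) and Lemma 3, there is $C'$ such that $\sum_{l\ge k}\sigma_l^2\le C'g_k\le C'R(\sigma_k)$ for $k\ge k_1$.

For $\sigma\in2^{\mathbb Z}$, let $K_\sigma=\{k\ge k_1:\sigma/2<\sigma_k\le\sigma\}$. If this set is non-empty, then applying the last bound at its first element gives
$$\sum_{k\in K_\sigma}\sigma_k\le\frac2\sigma\sum_{k\in K_\sigma}\sigma_k^2\le\frac{2C'R(\sigma)}\sigma.$$
By Lemma 3, $\sum_k\sigma_k<\infty$. Moreover, $\|\mathbf x[k+1]-\mathbf x[k]\|_2\lesssim\sigma_k$ by (3), and $g(\mathbf x)\le\sum_ix_i(\max_jf_j-f_i)\le\sqrt m\,s(\mathbf x)$ by concavity. Hence all three series converge. In particular, $\mathbf x[k]$ has a limit, which lies in GNE by part (a). ■

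### A.6 Proof of Corollary 1

Suppose that Assumption 2 fails. If $\operatorname{supp}(\mathbf x^*)$ is disconnected, let $T$ be one of its components. Otherwise let $T=\{i\}$, where $\mathcal N_i$ misses the support and contains no strategy fitter than $i$ at $\mathbf x^*$. In both cases $x^*(T)<m$. Since there are no ties, every link leaving $T$ leads to a strictly lower fitness at $\mathbf x^*$.

The same strict inequalities hold on the invariant set $\{g\le\eta\}$ for small $\eta>0$. On this set the mass of $T$ never decreases. Hence no trajectory that starts there with $x(T)>x^*(T)$ converges to $\mathbf x^*$. The last assertion follows from Theorem 2(a). ■

### A.7 Proof of Proposition 1

Let $\mathbf d=\mathbf x-\mathbf y$. For the quadratic under consideration, the left side of (2) has derivative $(\mathbf H\mathbf d)_i-(\mathbf H\mathbf d)_j$ at $\alpha=0$. Since M-concavity fails, there are $\mathbf d$ and $i$ with $d(\mathcal V)=0$, $d_i>0$, and
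$$(\mathbf H\mathbf d)_i\le\min_{j\in Q}(\mathbf H\mathbf d)_j,\qquad Q=\{j:d_j<0\}.\tag{10}$$

Let $\mathbf v$ minimize $\mathbf v^\top\mathbf H\mathbf v$ among the vectors supported on $Q\cup\{i\}$ with $v_i=1$ and $v(Q)=-1$. Then $\mathbf H\mathbf v$ equals a constant $\mu$ on $Q$, and $(\mathbf H\mathbf v)_i-\mu=\mathbf v^\top\mathbf H\mathbf v>0$. Subtracting a small positive multiple of $\mathbf v$ from $\mathbf d$ makes (10) strict and changes no sign of $\mathbf d$.

A further small perturbation within $\{d(\mathcal V)=0\}$ makes all entries outside $Q$ positive and the entries of $\mathbf H\mathbf d$ distinct. The latter is possible because $(\mathbf 1_j-\mathbf 1_l)^\top\mathbf H$ is a non-zero functional on that hyperplane for $j\ne l$. The smallest entry of $\mathbf H\mathbf d$ is now attained at a unique index $c$, and $d_c>0$.

Choose $\bar{\mathbf x}\in\Delta$ with support $\mathcal V\setminus\{c\}$. Scale $\mathbf d$ down so that $\mathbf x^*=\bar{\mathbf x}+\mathbf d$ is interior. Let $\mathbf b=\mathbf H\mathbf x^*$, and take the star centered at $c$. Then $\mathrm{GNE}=\{\mathbf x^*\}$, Assumption 1 holds, and $\mathbf f(\bar{\mathbf x})=\mathbf H\mathbf d$.

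For small $\delta>0$, the closed set $\{\mathbf x\in\Delta:x_j\ge\bar x_j-\delta\ \ \forall j\ne c\}$ is a small neighborhood of $\bar{\mathbf x}$ in $\Delta$ that excludes $\mathbf x^*$. On this set the center has the lowest fitness, so no leaf loses mass. The set is therefore invariant under every protocol. ■
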